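# The price of recursion in self-organizing maps for sequences and trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

A recursive self-organizing map sees a structure piece by piece, and the most economical context models keep nothing but the last winner. We ask how much is lost in comparison with a map which inspects the whole structure before choosing its winner. Consider any bounded stationary time series, and measure the squared Euclidean error on its exponentially weighted past. If $N$ prototypes achieve error $D$, we show that a deterministic recursion achieves error $KD$ with $N^{1+\delta}$ states, up to a factor polynomial in the memory depth, $\log(2/D)$, and $1/\delta$. The constant $K$ is polynomial in $1/\delta$ and depends on nothing else. Consequently, the SOM for structured data matches every other context model up to a constant factor in the error, with $N^{1+\delta}$ neurons times the above polynomial and the size of a codebook for single entries. The exponent of $N$ in the number of states cannot drop below one, and no polynomial number of states reduces $K$ to one in general. For finite trees with a depth discount of at most $1/2$, we obtain a constant factor with $N^4+1$ states. The results concern representation: the maps are constructed rather than trained by Hebbian learning, and the constants are large.

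*Key words:* self-organizing map, recursive models, temporal quantization error, finite-state quantization, structured data

## 1 Introduction

Self-organizing maps can be adapted to sequences and trees in two ways. One may equip the neurons with prototypes of entire structures and compare an input to them as a whole (Kohonen and Somervuo, 2002). Alternatively, one may read the input recursively and pass a context from each constituent to the next. Hammer, Micheli, Sperduti, and Strickert (2004) put the recursive models into a common framework. The recursive SOM (RecSOM) passes on a real activation for every neuron (Voegtlin, 2002). The SOM for structured data (SOMSD) and the merge SOM (MSOM) pass on only information about the winner (Hagenbuchner, Sperduti, and Tsoi, 2003; Strickert and Hammer, 2005).

Hammer et al. ask which of these models represents temporal context best. They compare the models by the temporal quantization error, which measures how well the past can be reconstructed from the current winner. On the Mackey-Glass series, the small contexts do at least as well as the large one. This is surprising, since a winner context discards information at every step without knowing what will be needed later. We investigate whether this observation reflects a general law.

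Later theory has mainly addressed other questions, namely the automata which the models can simulate (Strickert and Hammer, 2005; Hammer and Neubauer, 2006) and conditions for a Markovian organization of RecSOM (Tiňo, Farkaš, and van Mourik, 2006). In source coding, finite-state quantizers are classical (Gaarder and Slepian, 1982), and approximately optimal finite-memory codes are known for Markov sources (Wood, Linder, and Yüksel, 2017). There, the state serves to transmit the current symbol, whereas here it has to describe the past. Closest to our question is the work of Feng and Meng (2026). They show, for a particular binary source, that maintaining a window count can require far more memory than describing it. We are not aware of an earlier comparison of recursive and unconstrained quantization of the past which covers all bounded stationary sources.

The difficulty is the accumulation of errors. If a map keeps the closest prototype and rounds again after each entry, the triangle inequality allows the distance to double at every step. Fading compensates for this only if the weights of the squared errors decay faster than $4^{-j}$. Storing recent entries separately avoids the accumulation, but it puts the memory depth into the exponent of $N$.

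Our main result (Theorem 4) removes the memory depth from both the exponent and the error. For every bounded stationary series, $N^{1+\delta}$ states suffice to come within a constant factor of the best $N$ prototypes, up to a factor in size which is polynomial in the memory depth, in $1/\delta$, and in the logarithm of the accuracy. No Markov property, mixing, or bound on the dimension is assumed. Since every map with $N$ neurons defines $N$ prototypes, the result bounds the advantage of any context model over the last winner. We also show that some constant loss is unavoidable (Theorem 11), and we prove a weaker, polynomial bound for trees (Theorem 12).

Several ingredients have predecessors. The threshold cuts use the sweep argument from Cheeger's inequality (Sinclair and Jerrum, 1989). Overlapping decision trees of size $N^{1+\delta}$ appear in nearest neighbor search (Indyk, 2001), where sparse cuts have also been combined with a minimax argument (Andoni et al., 2018). Threshold trees which approximate a codebook are studied in explainable clustering (Dasgupta et al., 2020; Makarychev and Shan, 2022). Such trees may inspect the coordinates in any order and need never forget. We further use the exponential shifts of Miller, Peng, and Xu (2013), and an idea related to coupling from the past (Propp and Wilson, 1996).

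Section 2 fixes the model and relates it to SOMSD. Section 3 treats sequences, and Section 4 treats trees.

## 2 General dynamics

### 2.1 Temporal quantization

Let $(x_t)_{t\in\mathbb Z}$ be a stationary series in the Euclidean unit ball of $\mathbb R^n$. Fix $\lambda\in(0,1)$, and call $\tau=1/(1-\lambda)$ the *memory depth*. The *history* at time $t$ is $h_t=(x_t,x_{t-1},\dots)$. For a sequence $y=(y^0,y^1,\dots)$ of vectors we put
$$\|y\|^2=(1-\lambda)\sum_{j\ge0}\lambda^j|y^j|^2 .$$

**Definition 1** *A* codebook *is a finite set $C$ of such sequences, called prototypes. Its error is $\mathbb E\operatorname{dist}(h_0,C)^2$.*

Projecting the entries of the prototypes onto the unit ball does not increase the error. We always assume that this has been done, so distances between histories and prototypes are at most $2$.

**Definition 2** *A* recursive quantizer *consists of a finite set of states, an initial state $\sigma_0$, a measurable transition function $f$, and a decoder $g$ which assigns a sequence to every state. With $\sigma_t=f(\sigma_{t-1},x_t)$, its* temporal error *is*
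$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\|h_t-g(\sigma_t)\|^2 .$$
*The temporal error of a neural map is defined in the same way, with the winner in place of $\sigma_t$ and any decoder.*

This is the squared temporal quantization error of Hammer et al., with neurons weighted by their winning frequency and lags weighted geometrically. Recursive quantizers are deterministic and have no access to the time. Any clock must be part of the state.

If a map with $N$ neurons has temporal error $D$, then the values of its decoder form a codebook of size at most $N$ and error at most $D$. This holds regardless of how the winner is computed.

### 2.2 Winner contexts

In a SOMSD on a chain, neuron $i$ has an integer position, a weight $w_i$, and a context $c_i\in\mathbb R$. The winner at time $t$ minimizes
$$\alpha|w_i-x_t|^2+\beta(c_i-p_{t-1})^2 .$$
Here $\alpha,\beta>0$, the number $p_{t-1}$ is the position of the previous winner, and $p_0$ is a fixed value. Ties are broken by the neuron index.

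**Lemma 3** *Assume that a recursive quantizer has $M$ states and that its transitions depend on $x_t$ only through the nearest point in a finite ordered set $A$, ties being broken by the order. Then there is a SOMSD on a chain with at most $6|A|M$ neurons whose winner determines $\sigma_t$.*

**PROOF.** Let $n_\sigma$ be the number of pairs $(\sigma',a)$ with $a\in A$ and $f(\sigma',a)=\sigma$, or $1$ if there is no such pair. Reserve $3n_\sigma$ consecutive positions for $\sigma$, with midpoint $p_\sigma$. This uses at most $3(|A|M+M)$ positions.

For every pair $(\sigma',a)$, put a neuron with weight $a$ and context $p_{\sigma'}$ into the middle third of the positions of $f(\sigma',a)$. Give all remaining neurons a weight in $A$ and a context far from the chain. Index the neurons in the order of their weights, and put $p_0=p_{\sigma_0}$.

A position in a middle third is closer to its own midpoint than to any other. Every combination of a midpoint and a weight in $A$ is present, so the two terms of the distance are minimized separately. By induction, the winner at time $t$ is the neuron $(\sigma_{t-1},a)$, where $a$ is nearest to $x_t$. □

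## 3 Representation of sequences

We can now state the main result. Throughout, $\ell=\log_2(2/D)$.

**Theorem 4** *There is an absolute constant $\nu$ with the following property. Let $N\ge2$ and $\delta,D\in(0,1]$. Assume that a stationary series in the unit ball has a codebook of size at most $N$ and error at most $D$. Then there is a recursive quantizer with at most*
$$N^{1+\delta}\,(2\tau\ell/\delta)^{\nu}$$
*states and temporal error at most $(2/\delta)^\nu D$.*

*If $A$ is any finite subset of the unit ball with $\mathbb E\operatorname{dist}(x_0,A)^2\le D$, the transitions can be chosen to depend on an entry only through its nearest point in $A$.*

A suitable set $A$ with $|A|\le N$ always exists. Indeed, the error of the codebook is an average over the lags. At some lag it is at most $D$, and we can take the entries of the prototypes at that lag. For a series over a finite alphabet, we can also take the alphabet itself. Lemma 3 therefore yields the following comparison of context models.

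**Corollary 5** *Assume that some map with $N\ge2$ neurons and an arbitrary context model has temporal error at most $D\in(0,1]$ on a stationary series in the unit ball. Then, for $\delta$ and $A$ as above, a SOMSD on a chain with at most $6|A|N^{1+\delta}(2\tau\ell/\delta)^\nu$ neurons has temporal error at most $(2/\delta)^\nu D$.*

The proof of Theorem 4 has three stages. We first encode a finite sequence in such a way that few code words are associated with each prototype. We then build a random machine which processes one block of entries and recovers from failures. Finally, we join the blocks and remove the randomness.

### 3.1 Encoding

Entropies $H$ are measured in bits, and $H_2$ denotes the binary entropy function. The basic observation is that a variable with a good approximation has a threshold bit which the approximation almost determines.

**Lemma 6** *Let $0<\gamma\le1$. Let $X$ and $V$ be real random variables with finitely many values such that $\operatorname{Var}X>(6/\gamma)^4\,\mathbb E(X-V)^2$. Then there is a threshold $s$ for which $Y=\mathbf 1\{X>s\}$ is not constant and $H(Y\mid V)\le\gamma H(Y)$.*

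**PROOF.** Shift both variables so that $X$ has median $0$, and put $\epsilon=(\gamma/6)^2$. Let
$$p(s)=\min\{P(X>s),P(X\le s)\},\qquad q(s)=P(\mathbf 1\{X>s\}\ne\mathbf 1\{V>s\}).$$
Then $\int2|s|p(s)\,ds=\mathbb EX^2>0$. Since $\mathbb E(X-V)^2\le\epsilon^2\,\mathbb EX^2$, the Cauchy-Schwarz inequality gives
$$\int2|s|q(s)\,ds\le\mathbb E\big[|X-V|(|X|+|V|)\big]\le3\epsilon\,\mathbb EX^2 .$$
Hence some $s$ has $p=p(s)>0$ and $q(s)\le\kappa p$, where $\kappa=3\epsilon<1$.

The bit $Y$ is determined by $V$ and the indicator of the event defining $q(s)$. Using $H_2(u)\le u\log_2(e/u)$ and $H_2(p)\ge\max\{2p,\,p\log_2(1/p)\}$, we obtain
$$H(Y\mid V)\le H_2(\kappa p)\le\kappa\Big(1+\tfrac12\log_2\frac e\kappa\Big)H_2(p)\le3\sqrt\kappa\,H_2(p)\le\gamma H(Y).\qquad\square$$

Let $A_1,\dots,A_T\subset\mathbb R^n$ be finite. A *sequential code* is a rooted tree with all leaves at depth $T$. Every vertex other than the root carries a vector, and every vertex of depth $t-1<T$ has a map from $A_t$ to its children. An input $z\in A_1\times\dots\times A_T$ thus traces a path. We write $\pi(z)$ for its leaf and $\hat z$ for the sequence of vectors along it.

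**Lemma 7** *Let $N\ge2$, $\eta,\delta\in(0,1]$, and $r>0$, and put $G=\sqrt{2/\eta}\,(24/(\eta\delta))^2$. Let $C\subset(\mathbb R^n)^T$ have at most $N$ elements. Then there is a random sequential code, together with random lists $\Gamma(c)$ of at most $N^\delta$ leaves for $c\in C$, such that*
$$P\big(\pi(z)\in\Gamma(c)\text{ and }|z-\hat z|\le Gr\big)\ge1-\eta$$
*for every input $z$ and every $c\in C$ with $|z-c|\le r$.*

**PROOF.** There are finitely many such pairs $(z,c)$. By the minimax theorem, it suffices to find, for each random pair $(Z,V)$ of this kind, one code with lists which succeeds with probability at least $1-\eta$. Put $\gamma=\eta\delta/4$.

Start with a single cell, and go through the $nT$ scalar coordinates in temporal order. At coordinate $i$, as long as some cell $U$ satisfies
$$\operatorname{Var}(Z_i\mid U)>(6/\gamma)^4\,\mathbb E[(Z_i-V_i)^2\mid U],$$
split it by the threshold from Lemma 6, applied conditionally on $U$. Both parts have positive probability, so this process stops. Reconstruct coordinate $i$ by its conditional mean on the resulting cell.

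The cells present after all coordinates of entry $t$ have been treated form the vertices of depth $t$. This defines a sequential code, and
$$\mathbb E|Z-\hat Z|^2\le(6/\gamma)^4r^2=\tfrac\eta2G^2r^2 .$$

A split of $U$ by a bit $Y$ increases the entropy of the cell by $P(U)H(Y\mid U)$. It increases the conditional entropy of the cell given $V$ by $P(U)H(Y\mid V,U)$, which is at most $\gamma$ times as much. Summing over all splits, we find for $\pi=\pi(Z)$ that
$$H(\pi\mid V)\le\gamma H(\pi)\le\gamma\big(\log_2N+H(\pi\mid V)\big).$$
Thus $H(\pi\mid V)\le\frac{\eta\delta}2\log_2N$.

Let $\Gamma(c)$ contain the leaves whose conditional probability given $V=c$ is at least $N^{-\delta}$. By Markov's inequality, each of the events $\pi\notin\Gamma(V)$ and $|Z-\hat Z|>Gr$ has probability at most $\eta/2$. □

Neither $T$ nor $n$ enters these bounds. The part of a history which has already been read will be handled by a second kind of rounding. It is a variant of the construction of Miller, Peng, and Xu (2013). We write $\mathcal B(y,r)$ for a closed ball.

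**Lemma 8** *Let $F$ be a set of at most $N'$ points in a seminormed space, and let $r,\theta>0$. There is a random map $\phi:F\to F$ such that $\|a-\phi(a)\|\le r\ln(2N')/\theta$ for all $a\in F$, and*
$$\mathbb E\,|\phi(F\cap\mathcal B(y,r))|\le2e^{2\theta}$$
*for every point $y$ of the space.*

**PROOF.** Let $\xi_c$, $c\in F$, be independent standard exponential variables. Let $\phi(a)$ be the point $c$ which maximizes the score $\xi_c-\theta\|a-c\|/r$.

If $c$ is the image of a point of $\mathcal B(y,r)$, then its score at $y$ is within $2\theta$ of the best score at $y$. We have $P(\xi_c\ge u-2\theta)\le e^{2\theta}P(\xi_c>u)$ for all real $u$. Conditioning on the other variables shows that the probability of this event is at most $e^{2\theta}$ times the probability that $c$ has the best score at $y$. Hence the expected number of images is at most $e^{2\theta}$.

Now condition on $\max_c\xi_c\le\ln(2N')$, an event of probability at least $1/2$. This at most doubles the expectation. Comparing the score of $\phi(a)$ with that of $a$ gives the distance bound. □

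### 3.2 Recovery from failures

Lemma 7 requires a known radius, and it fails with constant probability. We now let the machine detect failures and move to a larger radius. Fix $C$, $D$, and $\delta$ as in Theorem 4, and assume in this subsection that all entries lie in a finite subset of the unit ball. Put
$$\Lambda=\lceil15/\delta\rceil,\qquad\eta=\tfrac12\Lambda^{-4},\qquad K=2\Lambda^8G^4,\qquad r_j=\Lambda^j\sqrt D,$$
with $G$ from Lemma 7. Let $J$ be the least integer with $r_J\ge2$, and let $m$ be the least integer with $\lambda^m\le\Lambda^{-6}$. Then $1\le J\le2\ell$ and $m\le1+6\tau\ln\Lambda$. For a history $z$, put
$$d(z)=\max\{\sqrt D,\operatorname{dist}(z,C)\}.$$

A *checkpoint* is a pair $(i,c)$ with $0\le i\le J$ and $c\in C$. Its radius is $r_i$, and it *describes* $z$ if $\|z-c\|\le r_i$.

**Lemma 9** *There is a random finite machine with at most*
$$M_0=8N^{1+2\delta}(J+1)m^2(2m+1)$$
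*states which is started with a checkpoint, reads a block of $m$ entries, and returns a checkpoint determined by its final state. Let $z'$ and $z$ be any fixed histories before and after the block. Assume that the initial checkpoint describes $z'$ and has radius $S'$. Let $S$ be the radius of the returned checkpoint. Then:*

*(a) the returned checkpoint describes $z$;*

*(b) after each step, the state determines a sequence within distance $\Lambda^3S$ of the current history;*

*(c) $\mathbb ES^4\le2\Lambda^{-8}S'^4+Kd(z)^4$.*

*The machine is drawn once, independently of its input. Its transitions are then deterministic.*

**PROOF.** We measure all errors with the weights which are valid at the end of the block. For $0\le s\le t\le m$, put
$$\|y\|_t^2=(1-\lambda)\sum_{l\ge m-t}\lambda^l|y^l|^2,\qquad\|y\|_{s,t}^2=\|y\|_t^2-\|y\|_s^2 .$$
Thus $\|z\|_t$ involves exactly the entries which have been read after $t$ steps of the block. For $c\in C$, let $c^+$ be $c$ shifted $m$ steps into the past and padded with zeros. Let $F=C\cup\{c^+:c\in C\}$.

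*Preparations.* For each $0\le j<J$ and $0\le s<m$, we choose two objects.

First, apply Lemma 8 to $F$ with the seminorm $\|\cdot\|_s$, radius $2r_j$, $N'=2N$, and $\theta=\frac\delta2\ln(4N)$. We can fix an outcome $\phi$ such that $\|a-\phi(a)\|_s\le4r_j/\delta$ for all $a$, and such that the lists
$$\Delta(c)=\{\phi(a):a\in F,\ \|a-c\|_s\le2r_j\}$$
satisfy $\sum_{c\in C}|\Delta(c)|\le8N^{1+\delta}$.

Second, draw a code with lists $\Gamma(c)$ from Lemma 7 for the entries read in steps $s+1,\dots,m$. Here the entries of inputs and prototypes are scaled so that the Euclidean norm equals $\|\cdot\|_{s,m}$, and the radius is $r_j/G$. The codes for different pairs $(j,s)$ are independent.

*Runs.* A run of level $j<J$ starts after some step $s$ with an *anchor* $a\in F$ which satisfies $\|z-a\|_s\le r_j$. It uses the objects chosen for $(j,s)$. After step $t>s$, it stores $j,s,t$ and three further items:

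1. the point $u=\phi(a)$;
2. the current vertex $v$ of the code, which determines the reconstruction $\hat z$ of the entries read since step $s$;
3. a counter $e$, which grows by $\lceil m\|z-\hat z\|_{t-1,t}^2/r_j^2\rceil$ in step $t$.

This state is *admissible* if $e\le2m$ and there is a *witness* $c\in C$ such that
$$u\in\Delta(c),\qquad v\text{ lies on the path to a leaf in }\Gamma(c),\qquad\|\hat z-c\|_{s,t}\le2r_j .$$
Fix one witness for each admissible state. For given $j,s,t$, at most $\sum_c|\Delta(c)||\Gamma(c)|\le8N^{1+2\delta}$ pairs $(u,v)$ occur in admissible states. A run of level $J$ stores only $t$ and reconstructs the zero sequence. The machine will occupy only admissible states and states of level $J$, so it has at most $M_0$ states.

In an admissible state, we have
$$\|z-u\|_s\le5r_j/\delta,\qquad\|u-c\|_s\le6r_j/\delta,\qquad\|z-\hat z\|_{s,t}\le\sqrt2\,r_j .$$
Let $y$ consist of $u$ on the old entries and $\hat z$ on the new ones. It follows that
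$$\|z-y\|_t\le r_{j+1},\qquad\|z-c\|_t\le15r_j/\delta\le r_{j+1}.\tag{1}$$

*Transitions.* Given the checkpoint $(i,c)$, start a run of level $j_0=\max\{i-3,0\}$ with $s=0$ and anchor $c^+$. This is allowed because
$$\|z-c^+\|_0=\lambda^{m/2}\|z'-c\|\le\Lambda^{-3}r_i\le r_{j_0}.$$

If reading an entry would lead to an inadmissible state, the run *fails*. We then start a run of level $j+1$ at the current time and give it the same entry. Its anchor is the witness of the current state, which is allowed by (1). If the failed run had not yet accepted an entry, we keep its anchor instead. Several failures may occur within one transition, and a run of level $J$ never fails.

If the final run has level $j<J$, return $j+1$ together with the final witness. Otherwise, return $J$ together with a fixed prototype.

Statement (a) follows from (1) and $r_J\ge2$. Levels only increase within the block, so every reconstruction satisfies $\|z-y\|_t\le S$. Passing to the weights which are valid after step $t$ multiplies the squared error by $\lambda^{-(m-t)}\le\lambda^{-(m-1)}<\Lambda^6$. This proves (b).

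*Failure probabilities.* Let $c^*$ be a prototype nearest to $z$. Call a level $j$ *good* if $r_j\ge G\|z-c^*\|$. The starting time and the anchor of a run depend only on the codes of lower levels. Condition on those codes, and consider a run of a good level $j<J$.

Its anchor satisfies $\|a-c^*\|_s\le2r_j$, so $u\in\Delta(c^*)$. With probability at least $1-\eta$, the code reaches a leaf in $\Gamma(c^*)$ and $\|z-\hat z\|_{s,m}\le r_j$. In this case, $e\le2m$ throughout, and $c^*$ is a witness at every step. Hence the run fails with conditional probability at most $\eta$.

The number $X$ of failures at good levels therefore satisfies $P(X\ge k)\le\eta^k$, which gives $\mathbb E\Lambda^{4X}\le2$. The least good level which is at least $j_0$ has radius at most $\max\{\Lambda^{-3}S',\Lambda Gd(z)\}$. Consequently,
$$S\le\Lambda^X\max\{\Lambda^{-2}S',\Lambda^2Gd(z)\},$$
and (c) follows. □

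The lemma already settles the case of finite sequences, for which neither stationarity nor fading is needed.

**Corollary 10** *Let $N\ge2$ and $\delta,D\in(0,1]$. Let $z$ be a random sequence of $T$ entries in the unit ball, with norm $\|z\|^2=\frac1T\sum_t|z_t|^2$. If $N$ prototypes achieve mean squared error at most $D$, then the final state of some recursive quantizer with at most $N^{1+\delta}(2T\ell)^\nu$ states achieves mean squared error at most $(2/\delta)^\nu D$, for an absolute constant $\nu$.*

**PROOF.** Replace entry $t$ by the nearest $t$-th entry of a prototype. This moves $z$ by at most $\operatorname{dist}(z,C)$, so the rounded sequence has $\mathbb E\,d(z)^2\le5D$.

Use the above machine with $m=T$, letting $\|\cdot\|_t$ be the contribution of the first $t$ entries. Since $\|\cdot\|_0=0$, we can start at level $0$ with any anchor. The same proof gives $\mathbb ES^2\le\sqrt K\,d(z)^2$ for each input. Average over the input, fix a best outcome of the codes, and replace $\delta$ by $\delta/2$. □

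### 3.3 Forgetting

For an infinite series, we would like to use an independent machine for every block. A finite quantizer, however, must reuse its machines. The checkpoint which enters a machine then depends on that same machine, and Lemma 9(c) no longer applies.

We resolve this by occasionally merging trajectories. After a merge, the state lies in a small set which does not depend on the block machines, and we can sum over this set. Merging is inaccurate, but it is done rarely enough to be harmless on average.

**PROOF of Theorem 4.** Replace every entry by its nearest point in $A$. This changes the history by at most $D$ in mean square. The new series is stationary, and $C$ has error at most $4D$ on it. It suffices to treat this series.

Let $z_b$ be the history at time $bm$, for $b\in\mathbb Z$, and put
$$\rho_b=\sup_{l\ge0}\Lambda^{-l}d(z_{b-l}).$$
Then
$$r_0\le\rho_b\le2,\qquad\rho_b=\max\{\rho_{b-1}/\Lambda,\,d(z_b)\},\qquad\mathbb E\rho_b^2\le\sum_{l\ge0}\Lambda^{-2l}\cdot5D\le10D.\tag{2}$$
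Let $U$ and $W$ be the least positive integers with $\Lambda^U\ge1+\ln(2N)$ and $\Lambda^W\ge J$. Put $B=J^3\Lambda^{2(U+W)}$, and note that $B\ge2J$.

*The quantizer.* Draw $B$ independent machines from Lemma 9. Independently of them, draw for every multiple $k'$ of $W$ in $[0,J+W)$ a map $\psi_{k'}:C\to C$ from Lemma 8, with radius $r_{k'}$ and $\theta=1$. We call these choices the *design*.

The quantizer works in cycles of $B$ blocks. It uses the machines in a fixed order and passes each returned checkpoint to the next machine. It also keeps a register $k\in\{0,\dots,J\}$. When a block returns $(i,c)$, the register becomes $\max\{k-1,i\}$. Initially, both the register and the level of the checkpoint are $J$.

At the end of a cycle, round $k$ up to a multiple $k'$ of $W$, and put $c'=\psi_{k'}(c)$. The next cycle begins with the checkpoint $(\min\{J,k'+U\},c')$, and the register is set to its level. We call $(k',c')$ the *start* of that cycle.

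The new checkpoint describes the history $z$ at this time. Indeed, $\|z-c\|\le r_{k'}$ implies $\|z-c'\|\le(1+\ln(2N))r_{k'}$, and level $J$ is always sufficient. Moreover, (2) and induction show that $r_k\ge\rho_b$ after every block $b$.

*Possible starts.* Fix the data, and write $\mathbb E_*$ for expectation over the design. Consider a cycle, with its blocks renumbered as $1,\dots,B$. Define
$$\Omega=\big\{(k',c'):\ c'\in\psi_{k'}\big(C\cap\mathcal B(z_0,r_{k'})\big)\big\}.$$
From the second cycle on, the actual start belongs to $\Omega$. Every element of $\Omega$ gives a checkpoint which describes $z_0$. The set $\Omega$ is independent of the block machines. Each value of $k'$ contributes at most $2e^2<15$ elements in expectation, so $\mathbb E_*|\Omega|\le30J$.

For $o\in\Omega$, run the cycle from the start $o$. Let $S_b(o)$ be the radius of the checkpoint after block $b$, with $S_0(o)$ the initial radius. Conditionally on the maps $\psi$, we may iterate Lemma 9(c), since the $B$ machines are independent. Using $d(z_{b-l})\le\Lambda^l\rho_b$, we get
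$$\mathbb E_*[S_b(o)^4\mid\psi]\le\Lambda^{-4b}S_0(o)^4+2K\rho_b^4\le3K\max\{\Lambda^{-b}S_0(o),\rho_b\}^4.\tag{3}$$
For $b\ge J$, the maximum equals $\rho_b$, because $\Lambda^{-J}r_J=r_0$.

The final value $k$ of the register in this run has radius
$$R(o)=r_k=\max_{0\le b\le B}\Lambda^{b-B}S_b(o).$$
The terms with $b\le B-J$ are at most $r_0$. The other $J$ terms have $b>J$, so (3) and (2) give
$$\mathbb E_*[R(o)^4\mid\psi]\le(1+3JK)\rho_B^4\le4JK\rho_B^4 .$$
Apply this to the *preceding* cycle, and let $R^*$ be the maximum of $R(o)$ over the possible starts of that cycle. Summing over these starts yields
$$\mathbb E_*(R^*)^4\le120J^2K\rho_0^4.\tag{4}$$

Call a start $(k',c')\in\Omega$ *feasible* if
$$\rho_0\le r_{k'}\le\Lambda^WR^*.$$
From the third cycle on, the actual start is feasible. Let $\bar S_b$ be the maximum of $S_b(o)$ over the feasible starts, or $0$ if there are none.

*Late blocks.* Let $b\ge J$. If $R^*\le\Lambda^W\rho_0$, every feasible start satisfies $\rho_0\le r_{k'}\le\Lambda^{2W}\rho_0$. At most three values of $k'$ have this property, and they depend only on the data. In expectation, they contribute at most $45$ starts. By (3), this case contributes at most $45\sqrt{3K}\rho_b^2$ to $\mathbb E_*\bar S_b^2$.

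By (4), the opposite case has probability at most $120J^2K\Lambda^{-4W}\le120K/J^2$. Summing (3) over all of $\Omega$ gives $\mathbb E_*\bar S_b^4\le90JK\rho_b^4$. The Cauchy-Schwarz inequality now yields
$$\mathbb E_*\bar S_b^2\le\big(45\sqrt{3K}+104K\big)\rho_b^2\le200K\rho_b^2.\tag{5}$$

*Early blocks.* Let $b<J$, and put
$$\Xi=\max_{o\in\Omega}\frac{S_b(o)}{\max\{\Lambda^{-b}S_0(o),\rho_b\}}.$$
By (3), $\mathbb E_*\Xi^4\le90JK$. A feasible start has $S_0(o)\le\Lambda^{U+W}R^*$, and its existence implies $\rho_0\le\Lambda^WR^*$. Since $\Lambda^{-b}\rho_0\le\rho_b$, we obtain
$$\bar S_b\le\Xi\,\Lambda^{U+W}(R^*/\rho_0)\,\rho_b .$$
The Cauchy-Schwarz inequality and (4) give
$$\mathbb E_*\bar S_b^2\le104KJ^2\Lambda^{2(U+W)}\rho_b^2=104K\,\frac BJ\,\rho_b^2.\tag{6}$$

*Choice of the design.* Average (5) and (6) over the blocks of the cycle and over the data. By (2), some design satisfies
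$$\frac1B\sum_{b=1}^B\mathbb E\bar S_b^2\le3040KD,$$
where the expectation is now over the data alone. Fix this design. Up to a time shift, $\bar S_b$ is the same function of the data in every cycle. By stationarity, the bound thus holds for every cycle, and it dominates the actual radii from the third cycle on.

By Lemma 9(b), the temporal error on the rounded series is at most $3040\Lambda^6KD$. On the original series, it is at most $(2+6080\Lambda^6K)D$. The factor is bounded by a fixed polynomial in $1/\delta$.

A state consists of the number of the block within the cycle, the register, and the state of the current machine. The operations between two blocks are carried out when the next entry is read. Hence at most $1+B(J+1)M_0$ states are needed. We have
$$B\le\Lambda^4J^5(1+\ln(2N))^2,\qquad(1+\ln(2N))^2=O(\delta^{-2}N^\delta).$$
The number of states is therefore at most $N^{1+3\delta}$ times a fixed polynomial in $\tau$, $\ell$, and $1/\delta$. Replacing $\delta$ by $\delta/3$ completes the proof. □

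### 3.4 Limits of the capacity

The exponent of $N$ in Theorem 4 cannot be less than one. Consider a periodic series which runs through $N$ orthonormal vectors with a uniformly random phase. Its $N$ histories are orthonormal. Thus $N$ prototypes give error zero, whereas $M$ states give error at least $1-M/N$.

More interestingly, the constant factor in the error cannot be removed by any polynomial increase in size. The argument follows the information-theoretic approach to set disjointness of Bar-Yossef et al. (2004).

**Theorem 11** *For every $a\ge1$, there are $\lambda\in(0,1)$, $D\in(1/2,1)$, and $\kappa>1$ such that the following holds for infinitely many $N$. Some stationary series of unit vectors has a codebook of size $N$ and error at most $D$, while every recursive quantizer with at most $N^a$ states has temporal error at least $\kappa D$.*

**PROOF.** Let $Q$ be a large integer, to be chosen depending on $a$. Put $T=\lceil Q^{1/4}\rceil$ and $\lambda=1-1/T$. For any $p\ge1$, put $N=TQ^p$.

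Divide time into epochs of length $T$, with a uniformly random phase. Independently for each epoch, draw $c\in\{1,\dots,Q\}^p$ uniformly. Every entry of the epoch is a $p\times Q$ matrix of signs, divided by $\sqrt{pQ}$. Its *planted* signs, at the positions $(j,c_j)$, equal $+1$. All other signs are independent and uniform.

Take one prototype for each $c$ and each number $u\in\{1,\dots,T\}$ of entries read in the current epoch. It reproduces the planted signs of these $u$ entries and is zero elsewhere. Its squared error is $1-(1-\lambda^u)/Q$. The average of $1-\lambda^u$ is at least $\int_0^1(1-e^{-s})\,ds>1/3$, so we can take $D=1-1/(3Q)$.

Now consider a quantizer with $M\le N^a$ states, so that $\ln M\le2ap\ln Q$. Fix a time $t$, condition on the phase, and write $\sigma=\sigma_t$. Split the history as $h_t=h'+h''$, where $h'$ contains the planted signs. Every decoder has error at least
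$$1-\mathbb E\|\mathbb E[h_t\mid\sigma]\|^2\ge1-2\,\mathbb E\|\mathbb E[h'\mid\sigma]\|^2-2\,\mathbb E\|\mathbb E[h''\mid\sigma]\|^2.\tag{7}$$

For independent uniform signs $\epsilon_l$ and any variable $\sigma$ with at most $M$ values, we have
$$\sum_l\mathbb E\big(\mathbb E[\epsilon_l\mid\sigma]\big)^2\le2\ln M.\tag{8}$$
This follows from Pinsker's inequality and $\sum_lI(\epsilon_l;\sigma)\le\ln M$, with information measured in nats. Apply (8) conditionally on all planted positions. Each sign has weight at most $1/(TpQ)$, so Jensen's inequality gives
$$\mathbb E\|\mathbb E[h''\mid\sigma]\|^2\le\frac{2\ln M}{TpQ}.\tag{9}$$

For the planted part, fix an epoch and a row $j$. Let $P_i$ be the law of $\sigma$ given $c_j=i$. Let $P_{i,i'}=P_{i',i}$ be the law obtained if the sign at $(j,i')$ is also forced to be $+1$ throughout the epoch.

For $i'\ne i$, pass from $P_i$ to $P_{i,i'}$ by forcing these signs one at a time, beginning with the last. Consider the step at time $s$, which concerns a sign $\epsilon$. The earlier entries still have their original law. Given $c$, the later entries act on $\sigma_s$ in the same way in both cases. The step therefore changes the law of $\sigma$ by at most
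$$\tfrac12\,\mathbb E\big[\,|\mathbb E[\epsilon\mid\sigma_s,c]|\;\big|\;c_j=i\big]$$
in total variation. Times outside $\{1,\dots,t\}$ have no effect.

By (8) and the Cauchy-Schwarz inequality, the average of this bound over $j,i,i'$ is at most $\frac12\sqrt{2\ln M/(pQ)}$, where $i'=i$ contributes zero. There are at most $T$ steps. Passing through $P_{i,i'}$, we find that the average total variation distance between $P_i$ and $P_{i'}$ is at most
$$\zeta=T\sqrt{2\ln M/(pQ)}.$$

The quantity $\mathbb E\sum_iP(c_j=i\mid\sigma)^2$ is the expected posterior probability of the true column. If $\sigma$ is drawn from $P_{i'}$ for an independent uniform $i'$ instead, this expectation becomes $1/Q$. Its average over the rows is therefore at most $1/Q+\zeta$. As this holds for every epoch,
$$\mathbb E\|\mathbb E[h'\mid\sigma]\|^2\le\frac1Q\Big(\frac1Q+\zeta\Big).\tag{10}$$

By (7), (9), and (10), the error at time $t$ is at least
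$$1-\frac2Q\left(\frac{4a\ln Q}{T}+\frac1Q+2T\sqrt{\frac{a\ln Q}{Q}}\right).$$
For large $Q$, this is at least $1-1/(6Q)$, uniformly in $p$ and $t$. We can take $\kappa=1+1/(6Q)$. □

## 4 Representation of tree structures

The codes of Section 3 choose each threshold in the light of all earlier ones. The children of a vertex, however, are processed separately, so that construction does not carry over. A different argument gives a polynomial bound.

We identify a finite tree of fan-out $k$ with its label function $z:\{1,\dots,k\}^*\to\mathbb R^n$, which is zero at missing vertices. An additional label coordinate can be used to mark the vertices which are present. For $0<\beta<1$, put
$$\|z\|^2=\sum_u\beta^{|u|}|z(u)|^2 .$$
The squared distance obeys the same recursion over nonempty vertices as the similarity which Hammer et al. derive for SOMSD. They regard $\beta<1/2$ as the usual case for binary trees.

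Prototypes are arbitrary elements of this Hilbert space. A recursive quantizer now computes the state $\sigma_v$ of a vertex from its label and the states of its children, with a fixed state for empty children. We write $z_v$ for the subtree at $v$.

**Theorem 12** *Let $1<\kappa<1/\beta$, and let $a$ be the least positive integer with $\kappa^{1-a}\le(\sqrt\kappa-1)^2$. For every set $C$ of $N$ prototypes, there is a recursive quantizer with at most $N^a+1$ states such that*
$$\sum_v\|z_v-g(\sigma_v)\|^2\le\left(\frac{1+\sqrt\kappa}{1-\sqrt{\kappa\beta}}\right)^2\sum_v\operatorname{dist}(z_v,C)^2$$
*for every finite collection of finite trees. Both sums run over all vertices.*

**PROOF.** We first round an arbitrary point $y$ by steps of the type used by Frank and Wolfe (1956) and by Bădoiu and Clarkson (2003). Let $r=\operatorname{dist}(y,C)$, and start with a nearest prototype $p$. As long as some $c\in C$ satisfies $\|p-c\|^2>\kappa\|y-c\|^2$, take the first such $c$ and replace $p$ by
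$$p'=(1-s)p+sc,\qquad s=1-1/\kappa .$$
Then
$$\|y-p'\|^2=(1-s)\|y-p\|^2+s\|y-c\|^2-s(1-s)\|p-c\|^2\le\|y-p\|^2/\kappa .$$
After $a-1$ steps, we would have $\|y-p\|\le(\sqrt\kappa-1)r$, and the triangle inequality then excludes any further step. The result $p(y)$ thus satisfies
$$\|p(y)-c\|\le\sqrt\kappa\,\|y-c\|\qquad\text{for all }c\in C.$$
It is determined by $a$ prototypes, since shorter lists can be padded by repeating their first element. Hence it takes at most $N^a$ values.

Use these values as states, together with $0$ for empty children, and let every state be its own reconstruction. At a vertex $v$, form the tree $y_v$ whose root carries the label of $v$ and whose subtrees are the states of the children. Put $\sigma_v=p(y_v)$.

Write $e_v=\|z_v-\sigma_v\|$ and $d_v=\operatorname{dist}(z_v,C)$. Comparison with a prototype nearest to $z_v$ gives
$$e_v\le(1+\sqrt\kappa)d_v+\sqrt\kappa\,\|y_v-z_v\|,\qquad\|y_v-z_v\|^2=\beta\sum_{w\text{ child of }v}e_w^2 .$$
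Every vertex has at most one parent. Minkowski's inequality therefore yields
$$\|e\|_2\le(1+\sqrt\kappa)\|d\|_2+\sqrt{\kappa\beta}\,\|e\|_2 ,$$
which proves the claim. □

For $\beta<1/4$, we can take $\kappa=4$ and $a=1$. For all $\beta\le1/2$, the choice $\kappa=1.95$ gives $N^4+1$ states and an absolute constant factor, for every fan-out and height. The context is a merge of prototypes, as in MSOM, but it preserves the order of the children. As $\beta$ tends to one, the exponent $a$ grows without bound. This dependence is what Theorem 4 avoids for sequences.

## 5 Conclusions

We have compared recursive maps with maps which see a structure as a whole, using the squared Euclidean reconstruction error.

1. For bounded stationary series with exponential fading, a deterministic recursion comes within a constant factor of the best $N$ prototypes. It needs $N^{1+\delta}$ states, times a polynomial in $\tau$, $\log(2/D)$, and $1/\delta$. The error factor does not depend on the memory depth, the dimension, or the distribution.
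2. SOMSD realizes this recursion, at the cost of a further factor of order $|A|\le N$ in size. This limits the advantage of RecSOM, or of any other context model, in terms of the temporal quantization error.
3. Some constant loss in the error remains for every polynomial number of states.
4. For finite trees with a fixed depth discount $\beta<1$, polynomially many states give a constant factor. The exponent and the factor depend on $\beta$.

These statements concern what the models can represent. We have not optimized the exponent $\nu$, and our constants are far too large to predict the outcome of an experiment. The constructed maps are not claimed to be topologically ordered.

Three questions remain open. Can $\delta$ be removed from the exponent while the error factor stays bounded? Do $N^{1+\delta}$ states also suffice for trees with an arbitrary discount? Finally, can a local learning rule attain such a guarantee? The proof suggests two ingredients for such a rule: splitting a neuron when its receptive field is much wider than the error of a reference codebook, and coarsening the context when no prototype is compatible with it.
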